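# The Dispersion of Collaborative Testing Against Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two statisticians observe the two components of a memoryless source with a strictly positive law on finite alphabets. They test against independence by exchanging a fixed number of messages of total rate $R$. The optimal exponent $E(R)$ of the Type II error probability $\beta_n$ is known when the Type I level $\epsilon$ tends to zero. This paper studies the next term, of order $\sqrt n$, for every number of rounds and every $\epsilon$. Its coefficient is bounded on both sides through the extreme variances $V_-\le V_+$ of an information density over the optimal single-letter protocols. When $V_-=V_+=V$, the bounds coincide and give
$$-\ln\beta_n=nE(R)+\sqrt{nV}\,\Phi^{-1}(\epsilon)+o(\sqrt n).$$
In all cases they merge as $\epsilon\to0$, so the dispersion of the problem is exactly $V_-$. In particular, the exponent does not depend on $\epsilon$, contrary to a conjecture of Katz, Piantanida and Debbah. For a single message, the coefficient is found for every $\epsilon$ with no assumption on $V_\pm$.

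## 1. Introduction

In binary hypothesis testing, a statistician sees $n$ independent samples and must say which of two laws produced them, $P$ (hypothesis $H_0$) or $Q$ (hypothesis $H_1$). Rejecting a true $H_0$ is an error of Type I, and accepting a false one is an error of Type II. If the first may have probability at most $\epsilon$, the least probability of the second satisfies
$$-\ln\beta_n(\epsilon)=n\mathcal D(P\|Q)+\sqrt{n\operatorname{Var}_P[\ln(P/Q)]}\;\Phi^{-1}(\epsilon)+o(\sqrt n),\tag{1}$$
where $\Phi$ is the standard normal distribution function. The first term is Stein's Lemma and the second is due to Strassen [17]. The variance in (1) is called the *dispersion* [16].

Suppose now that each sample is a pair $(X_i,Y_i)$, whose components are held by two nodes that communicate at a limited total rate. For testing against independence with one round of interaction, Katz, Piantanida and Debbah [9, Theorem 1] determined the first term of (1) in the limit $\epsilon\to0$. They conjectured that with interaction the exponent depends on $\epsilon$ [9, Remark 3].

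We study the second term, for any fixed number of rounds. The main difficulty lies in the unfeasibility (converse) part. Each message may depend on all samples of its sender, so there is no evident sum of independent variables. We show that, in a nearly optimal code, each message contributes a martingale in the samples of its *receiver*. These martingales have different filtrations, which run in opposite directions. The optimality conditions of the single-letter problem nevertheless make them asymptotically orthogonal, and this allows a comparison with one Brownian motion.

After a review of earlier work, Section 2 sets up the model. Section 3 states and proves the main theorem, and Section 4 sharpens it for a single message. Technical proofs are in the appendices.

### 1.1. Summary of related works

Ahlswede and Csiszár [1] solved unidirectional testing against independence, including the strong converse, and Han [6] gave a scheme for general hypotheses. Interaction was introduced by Xiang and Kim [21, 22] and studied further in [9]. For any number of rounds, the exponent at vanishing $\epsilon$ also follows from the tensorization arguments in [13, 4]. Tyagi and Watanabe [18] obtain strong converses for related problems, interactive ones among them, by a change of measure. That method does not identify the $\sqrt n$ coefficient.

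The earlier second-order results known to us concern a single message. Liu, van Handel and Verdú [14] proved an $O(\sqrt n)$ converse. For the closely related Wyner–Ahlswede–Körner network, Liu [12] proved that a loss of order $\sqrt n$ is unavoidable at small error probabilities, and achievability bounds appear in [20, 11]. We are not aware of matching constants for general sources, even with one message.

Several of our tools are borrowed:

- The conditioning on $(X^{i-1},Y_{i+1}^n)$ is Kaspi's [8].
- The alternating concave envelopes are those of Ma and Ishwar [15] and of Liu, Cuff and Verdú [13].
- Inequality (6) is an interactive form of Csiszár's condition [2], which Kostina and Verdú [10] used in lossy compression.
- Simulating a channel by rejection sampling follows [7].
- Splitting an additive functional into a forward and a backward martingale is an idea of Lyons and Zheng [23].
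- Adapting the variance to earlier fluctuations, as in Section 4, is the idea of timid/bold coding [19].

## 2. Statistical Model and Preliminaries

### 2.1. Notation

Logarithms are natural, $\mathcal D$ is the Kullback–Leibler divergence, and $\|\cdot\|$ is the $\ell_1$ norm. We write $\langle g,q\rangle=\sum_{x,y} g(x,y)q(x,y)$. A function is *additive* if it has the form $g_1(x)+g_2(y)$. Constants $C$ depend only on the source, the rate and the number of messages. Probabilities, and the symbols $O_P$ and $o_P$, refer to $H_0$ unless stated otherwise.

### 2.2. Statistical model and problem statement

Node $A$ observes $X^n$ and node $B$ observes $Y^n$. The pairs are i.i.d. on a finite set $\mathcal X\times\mathcal Y$, with law $P=P_{XY}$ under $H_0$ and $Q=P_XP_Y$ under $H_1$. Throughout, **$P(x,y)>0$ for all $x,y$.**

**Definition 1 (Test with $r$ messages).** Messages $M_1,\dots,M_r$ are sent alternately, starting with $A$. The message $M_k$ lies in a fixed set $\mathcal M_k$ and is a function of $M^{k-1}$ and of its sender's samples. The receiver of $M_r$ decides. We let $\beta_n(R,\epsilon\,|\,r)$ be the least Type II error probability subject to $\sum_k\ln|\mathcal M_k|\le nR$ and to a Type I error probability $\alpha_n\le\epsilon$.

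The $K$-round model of [9] is the case $r=2K$.

### 2.3. Single-letter protocols

A *protocol* is a finitely valued $U=(U_1,\dots,U_r)$, where $U_k$ is drawn given $(U^{k-1},X)$ for odd $k$ and given $(U^{k-1},Y)$ for even $k$. Its *rate* is $I(U;XY)$ and its *gain* is $I(X;Y)-I(X;Y|U)$. Let $E(R)$ be the largest gain at rate at most $R$.

By the chain rule, the rate is the sum over $k$ of the information that $U_k$ carries about its sender's letter given $U^{k-1}$. The gain is the same sum for the receiver's letter. For $r=2$, therefore, $E(R)$ is the exponent of [9, Theorem 1].

Every posterior $q_k=P_{XY|U^k}$ belongs to the compact set
$$\mathcal Q=\{q(x,y)\propto P(x,y)a(x)b(y):\ a,b\text{ probability vectors}\}.$$
The kernels $q(y|x)\propto P(x,y)b(y)$ and $q(x|y)\propto P(x,y)a(x)$ are defined for all $x,y$. With $\theta=(\min P/\max P)^2$,
$$\theta q(y)\le q(y|x)\le q(y)/\theta,\qquad \theta q(x)\le q(x|y)\le q(x)/\theta.\tag{2}$$

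The *$A$-line* through $q$ is obtained by varying $a$, that is, by varying $q_X$ with $q_{Y|X}$ fixed. The *$B$-line* is defined symmetrically, and the *$k$-line* is the line of the sender of message $k$. Protocols correspond to finitely valued martingales $q_0=P,q_1,\dots,q_r$ with $q_k$ on the $k$-line through $q_{k-1}$.

Fix a continuous vector-valued function of $q_r$. Its attainable means form a compact convex set, which is unchanged if the martingales are not required to be finitely valued. This follows from Carathéodory's theorem by backward induction, since each step takes a convex hull along a line.

In particular $E$ is concave, and (2) gives $E(R)\le(1-\theta)R$. We fix **$R>0$ with $E(R)<I(X;Y)$**, and let $\lambda$ be a supergradient of $E$ at $R$. Then $0<\lambda<1$. The feasibility proof will show that $\lambda=E'(R)$ is unique. Put $\Lambda=E(R)-\lambda R$.

A protocol is *optimal* if it has rate $R$ and gain $E(R)$. For any protocol, define
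$$J=\ln\frac{P(U|X)\,P(U|Y)}{P(U|X,Y)\,P(U)}-\lambda\ln\frac{P(U|X,Y)}{P(U)}.\tag{3}$$
Equivalently, $J=j_{q_r}(X,Y)$, where
$$j_q=\varphi_q-\lambda\ln\frac qP,\qquad \varphi_q(x,y)=\ln\frac{q(x)q(y)P(x,y)}{q(x,y)P(x)P(y)}.$$
The factors $a(x)b(y)$ cancel in $\varphi_q$. Hence $\varphi_q$ is additive and extends continuously to all of $\mathcal Q$.

**Definition 2.** $V_-$ and $V_+$ are the minimum and the maximum of $\operatorname{Var}J$ over the optimal protocols.

## 3. Collaborative Testing Against Independence with Multiple Rounds

Write
$$a_n(\epsilon)=\frac{-\ln\beta_n(R,\epsilon\,|\,r)-nE(R)}{\sqrt n}.$$
Let $\mathsf B$ be a standard Brownian motion, and let $b(\epsilon)$ be the $\epsilon$-quantile of $\max_{V_-\le v\le V_+}\mathsf B_v$.

**Theorem 1 (Second-order term with $r$ messages).** *Let $P$ be strictly positive, let $r\ge1$, and let $R>0$ satisfy $E(R)<I(X;Y)$. Then $V_->0$ and, for every $0<\epsilon<1$,*
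$$\max_{\pm}\sqrt{V_\pm}\,\Phi^{-1}(\epsilon)\le\liminf_{n\to\infty}a_n(\epsilon)\le\limsup_{n\to\infty}a_n(\epsilon)\le b(\epsilon).\tag{4}$$

**Corollary 1.** *Under the same assumptions:*

*(i) The exponent equals $E(R)$ for every $0<\epsilon<1$.*

*(ii) Suppose that $V_-=V_+=V$, as happens when all optimal protocols give $q_r$ the same law. Then*
$$-\ln\beta_n(R,\epsilon\,|\,r)=nE(R)+\sqrt{nV}\,\Phi^{-1}(\epsilon)+o(\sqrt n).$$

*(iii) In all cases, both limits in (4) equal $\sqrt{V_-}\,\Phi^{-1}(\epsilon)+o(1)$ as $\epsilon\to0$, and $\sqrt{V_+}\,\Phi^{-1}(\epsilon)+o(1)$ as $\epsilon\to1$. Thus the dispersion in the sense of [16] is*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{a_n(\epsilon)^2}{2\ln(1/\epsilon)}=V_-.$$

*Proof.* Only (iii) needs an argument. For $\eta>0$, let $c>0$ be the probability that $\mathsf B_v-\mathsf B_{V_-}<\eta$ throughout $[V_-,V_+]$. Then $\epsilon\ge c\,\Phi((b(\epsilon)-\eta)/\sqrt{V_-})$, and $\Phi^{-1}(\epsilon/c)-\Phi^{-1}(\epsilon)\to0$ as $\epsilon\to0$. For $\epsilon\to1$, argue likewise from the reflection bound $1-\epsilon\le2\Phi(-b(\epsilon)/\sqrt{V_+})$. ∎

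**Remark 1.** For testing against independence with a positive source, part (i) disproves the conjecture of [9, Remark 3].

**Remark 2.** If $r\ge2$ and $V_-<V_+$, the coefficient at a fixed $\epsilon$ is only bracketed by (4). Sources with zero entries, and numbers of rounds that grow with $n$, are not treated here.

### 3.1. Proof of Theorem 1

We begin with three single-letter lemmas, proved in Appendix B. Define functions on $\mathcal Q$ by
$$G_r(q)=\langle\varphi_q,q\rangle,\qquad G_{k-1}(q)=\max\ \mathbb E\big[G_k(q')-\lambda\mathcal D(q'\|q)\big],$$
where the maximum is over random points $q'$ of the $k$-line through $q$ with mean $q$. Writing $H$ for the joint entropy, $G_{k-1}+\lambda H$ is the concave envelope of $G_k+\lambda H$ along $k$-lines. These lines are simplices, so every $G_k$ is continuous. Moreover $G_0(P)=\Lambda$.

Call $\gamma:\mathcal X\times\mathcal Y\to\mathbb R$ a *$k$-tangent at $q$* if $\langle\gamma,q'\rangle\le G_k(q')$ on both lines through $q$, with equality at $q'=q$.

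**Lemma 1 (Tangents).** *The function $\varphi_q$ is an $r$-tangent at $q$. There is a constant $C_0$ such that, for all $k$ and $q$, some additive $k$-tangent at $q$ is bounded by $C_0$. Every $(k-1)$-tangent $\gamma$ at $q$ satisfies*
$$G_k(q')\le\langle\gamma,q'\rangle+\lambda\mathcal D(q'\|q)\quad\text{on the $k$-line through }q.\tag{5}$$

Fix $\gamma_0(x)$ to be the conditional mean, given $X=x$, of a $0$-tangent at $P$. It still satisfies (5). A *path* is a sequence $\xi_k=(q_k,\gamma_k)$, $0\le k\le r$, such that:

- $\xi_0=(P,\gamma_0)$, and $q_k$ lies on the $k$-line through $q_{k-1}$;
- $\gamma_k$ is an additive $k$-tangent at $q_k$ bounded by $C_0$, for $0<k<r$;
- $\gamma_r=\varphi_{q_r}$.

Paths form a compact set. Let $q^{[k]}$ denote the marginal of $q$ on the letter of the sender of message $k$. Let $d_k$ be the conditional mean of $\gamma_k-\gamma_{k-1}$ given that letter, which is the same under $q_{k-1}$ and $q_k$. Put $f_0=\gamma_0-\Lambda$ and, for $k\ge1$,
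$$f_k=\gamma_k-\gamma_{k-1}-d_k,\qquad w_k=q_{k-1}^{[k]}e^{d_k/\lambda},\qquad t_k=\ln\frac{w_k}{q_k^{[k]}},\qquad \delta_k=\|w_k-q_k^{[k]}\|.$$
Also put $\sigma_k=\langle f_k^2,q_k\rangle$ for $k\ge0$. The quantities $f_k,\delta_k,\sigma_k$ are continuous functions of the path. Each $f_k$ is additive, and for $k\ge1$ it has mean zero given the sender's letter.

By (5) and the tangency of $\gamma_k$, we have $\langle d_k,q'\rangle\le\lambda\mathcal D(q'\|q_{k-1})$ on the $k$-line. The Gibbs variational principle turns this into
$$\textstyle\sum w_k\le1.\tag{6}$$
By telescoping, at every point $(x,y)$ where all the $q_k$ are positive,
$$j_{q_r}=\Lambda+\sum_{k=0}^rf_k+\lambda\sum_{k=1}^rt_k.\tag{7}$$

**Lemma 2 (Orthogonality).** *For each $\eta>0$ there is $C_\eta$ with the following property. Let $k\ge2$, fix $\xi_0,\dots,\xi_{k-1}$, and let $\pi$ be a measure of mass at most one on the admissible values of $\xi_k$. For every additive $h$ with $|h|\le1$,*
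$$\Big|\int\langle hf_k,q_k\rangle\,d\pi\Big|\le\eta+C_\eta\Big(\int(\delta_{k-1}+\delta_k)\,d\pi+\Big\|\int(q_k-q_{k-1})\,d\pi\Big\|\Big).$$

**Lemma 3 (Optimal paths).** *(a) An optimal protocol has all $\delta_k=0$, strictly positive posteriors, and $\operatorname{Var}J>0$.*

*(b) Suppose that a random path satisfies $\mathbb E[q_k|\xi_0,\dots,\xi_{k-1}]=q_{k-1}$ and $\delta_k=0$ for all $k\ge1$, and that $\mathbb E\,G_r(q_r)=E(R)$. Then $\sum_{k=0}^r\mathbb E\sigma_k\in[V_-,V_+]$.*

#### Feasibility

Fix an optimal protocol with $\operatorname{Var}J=V$, and a number $a<\sqrt V\,\Phi^{-1}(\epsilon)$. Let $W_k$ be its $k$th channel, let $\bar W_k=P_{U_k|U^{k-1}}$, and let $I_k=I(U_k;XY|U^{k-1})$. By Lemma 3(a), the channels are strictly positive once branches of probability zero are removed.

For small $s\in\mathbb R^r$, the channels $W_k+s_k(W_k-\bar W_k)$ therefore define a protocol that depends smoothly on $s$. Its gain minus $\lambda$ times its rate is maximal at $s=0$, so this quantity equals $\Lambda-O(|s|^2)$.

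The rate $I_k(s)$ of message $k$ depends only on $s_1,\dots,s_k$. It is convex in $s_k$ and vanishes at $s_k=-1$. Hence
$$\partial I_k/\partial s_k(0)\ge I_k.\tag{8}$$
For the last $k$ with $I_k>0$, stationarity expresses $\lambda$ as a ratio of two derivatives in $s_k$. This proves that $\lambda$ is unique.

*Codebook generation.* We first allow shared and private randomness. Suppose that a sender must produce a word $\mathbf u$ with the law $W$ that a memoryless channel assigns to its input. Let $\bar W$ be the product reference law given the earlier words, and let $\ell(\mathbf u)=\lceil\ln(W(\mathbf u)/\bar W(\mathbf u))\rceil$. This level takes $O(n)$ values.

The nodes share a list of independent words with law $\bar W$. The sender draws a level $l$ with probability $p_l=W\{\ell=l\}$. It then scans the list and accepts each word with probability
$$e^{-l}\,\frac{W(\mathbf u)}{\bar W(\mathbf u)}\,\mathbf 1\{\ell(\mathbf u)=l\}.$$
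The first accepted word has law exactly $W$. Its index has conditional mean $e^l/p_l$, and $p_l\ge n^{-2}$ except with probability $O(1/n)$. With probability tending to one, the word is thus described by $\ell(\mathbf u)+O(\ln n)$ nats.

*Encoding and decision mappings.* Split the samples into a main block and a tail of length $m=\lceil n^{2/3}\rceil$. If $I_k=0$, the $k$th word is read from the shared randomness at no cost, and $s_k=0$.

If $I_k>0$, the sender simulates $W_k$ on the main block and computes $\rho_k=\sum_{\rm main}\ln(W_k/\bar W_k)$. It then chooses and announces $s_k\in n^{-1}\mathbb Z$ such that
$$\big|\rho_k+mI_k(s)-(nI_k-n^{2/5})\big|\le1.\tag{9}$$
Since $\rho_k=(n-m)I_k+O_P(\sqrt n)$, inequality (8) and induction on $k$ provide such an $s_k=O(n^{-1/6}\ln n)$ with probability tending to one. If there is none in that range, the sender takes $s_k=0$. It then simulates the perturbed channel on the tail, using the reference law of the perturbed protocol.

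The vector $s$ depends on the main block only. Given that block, the tail is i.i.d., and its log-likelihood ratio for message $k$ is $mI_k(s)+O_P(n^{1/3})$. The description therefore fits into $nI_k-n^{2/5}/2$ nats with probability tending to one. If it does not fit, an overflow symbol is sent and $H_1$ is declared. The unused rate pays for $O(\ln n)$ further nats in every message.

Let $L$ be the sum, over all samples, of the first logarithm in (3), computed with the perturbed protocol on the tail. Since $P(u|x,y)$ factorizes, $L$ is the sum of a term known to $A$ and a term known to $B$. The last sender appends its term, rounded to an integer. The receiver accepts $H_0$ if the resulting total is at least $nE(R)+a\sqrt n$.

*Analysis of $\alpha_n$ (Type I).* Let $\rho$ be the corresponding sum of the second logarithm in (3). By (9), $\rho=nR+O_P(n^{2/5})$. Also,
$$L-\lambda\rho=\sum_{\rm main}J_i+m\Lambda-O(m|s|^2)+O_P(n^{1/3}),$$
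where the $J_i$ are i.i.d. copies of $J$ and $m|s|^2=o(\sqrt n)$. Hence $(L-nE(R))/\sqrt n$ tends in law to $\mathcal N(0,V)$, and $\alpha_n\to\Phi(a/\sqrt V)<\epsilon$.

*Analysis of $\beta_n$ (Type II).* For every protocol,
$$\sum_{x,y,u}P(x)P(y)P(u|x,y)\,\frac{P(u|x)P(u|y)}{P(u|x,y)P(u)}=1.$$
The simulation is exact for every input. If overflows are ignored, conditioning on the main block therefore gives $\mathbb E_{H_1}e^{L}=1$. Overflows only cause rejection, so Markov's inequality gives $\beta_n\le e^{1-nE(R)-a\sqrt n}$.

By Markov's inequality again, some value of the randomness has $\alpha_n\le\epsilon$ and increases this bound on $\beta_n$ by at most a constant factor. This proves the lower bound in (4).

#### Strong unfeasibility

Take tests, for infinitely many $n$, with $\alpha_n\le\epsilon$ and $\beta_n\le e^{-nE(R)-a\sqrt n}$. It suffices to show that
$$1-\epsilon\le\Pr\Big\{\max_{V_-\le v\le V_+}\mathsf B_v\ge a\Big\}.\tag{10}$$

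*Step 1: information densities.* For each value of $M^k$, its probability given the samples factorizes as $\mathsf a(x^n)\mathsf b(y^n)$. A message changes only the factor of its sender. With $M=M^r$, put
$$L=\ln\frac{P(M|X^n)P(M|Y^n)}{P(M|X^n,Y^n)P(M)},\qquad \rho=\ln\frac{P(M|X^n,Y^n)}{P(M)}.$$
Suppose that $A$ decides; the other case is symmetric. The factorization gives
$$L=\ln\frac{P(X^n,M)}{Q(X^n,M)}+\ln\frac{P(Y^n|M)}{Q(Y^n|M)}.$$
Each of the following events has probability at most $1/n$:

- $H_0$ is accepted and the first term is below $-\ln(n\beta_n)$;
- the second term is below $-\ln n$;
- $\rho>nR+\ln n$.

Consequently $\Pr(\mathcal G)\ge1-\epsilon-3/n$, where
$$\mathcal G=\{L\ge nE(R)+a\sqrt n-2\ln n,\ \ \rho\le nR+\ln n\}.$$

*Step 2: one path for each sample.* Let $S_i=(X^{i-1},Y_{i+1}^n)$, and let $q_{k,i}$ be the law of $(X_i,Y_i)$ given $(S_i,M^k)$. Summing $\mathsf a$ over $x_{i+1}^n$ and $\mathsf b$ over $y^{i-1}$, against their conditional laws given $S_i$, shows that $q_{k,i}\in\mathcal Q$. It also shows that $q_{k,i}$ lies on the $k$-line through $q_{k-1,i}$, and that
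$$\begin{aligned}\Pr\{X_i=x\mid Y^n,X^{i-1},M^k\}&=q_{k,i}(x|Y_i),\\ \Pr\{Y_i=y\mid X^n,Y_{i+1}^n,M^k\}&=q_{k,i}(y|X_i).\end{aligned}\tag{11}$$
Choosing tangents by a fixed rule gives a path for each $i$. We write $f_{k,i},t_{k,i},\delta_{k,i},\sigma_{k,i}$ for its quantities, the first two evaluated at $(X_i,Y_i)$.

An array $(\psi_i)$ is *$k$-local* if $\psi_i$ is a function of $(X_i,Y_i,S_i,M^k)$. It is *centered* if, in addition, $\mathbb E[\psi_i|S_i,M^k]=0$. The next lemma is proved in Appendix A.

**Lemma 4 (Local sums).** *(a) A centered $k$-local array bounded by one satisfies $\mathbb E(\sum_{i\in I}\psi_i)^2\le C|I|$ for every index set $I$.*

*(b) For each $i$, let $w_i$ be a subprobability on $\mathcal X$ determined by $(S_i,M^k)$, and let $p_i$ be the $X$-marginal of $q_{k,i}$. Then*
$$\sum_i\ln\frac{w_i(X_i)}{p_i(X_i)}\le O_P(1)-\frac1{32}\sum_i\|w_i-p_i\|^2.$$
*The same holds with $Y$ in place of $X$.*

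Let $\mu_i$ be the law of $X_i$ given $(X^{i-1},M)$, and put $T=\sum_i\ln(\mu_i(X_i)/q_{r,i}(X_i))$. Expand $P(X^n|M)$, $P(X^n|Y^n,M)$ and $P(Y^n|X^n,M)$ by the chain rule, the last one in reverse order. Using (11), we obtain
$$L=\sum_i\varphi_{q_{r,i}}(X_i,Y_i)+T,\qquad \rho=\sum_i\ln\frac{q_{r,i}(X_i,Y_i)}{P(X_i,Y_i)}+T.\tag{12}$$
Define
$$Z_k=\frac1{\sqrt n}\sum_i\sum_{l=0}^kf_{l,i},\qquad \Gamma_k=\frac1n\sum_i\sum_{l=0}^k\sigma_{l,i},\qquad \kappa_k=\exp\Big(-n^{-7/8}\sum_i\sum_{l=1}^k\delta_{l,i}\Big).$$
Then (7) and (12) give the exact identity
$$L-\lambda\rho=n\Lambda+\sqrt n\,Z_r+\lambda\sum_{k=1}^r\sum_it_{k,i}+(1-\lambda)T.\tag{13}$$

*Step 3: behavior on $\mathcal G$.* On $\mathcal G$, the left side of (13) is at least $n\Lambda+a\sqrt n-3\ln n$. Lemma 4(a) gives $Z_r=O_P(1)$. Lemma 4(b) applies to $T$ and, by (6), to each sum $\sum_it_{k,i}$. Since $0<\lambda<1$, it follows that on $\mathcal G$
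$$Z_r\ge a-o_P(1),\qquad |T|+\sum_{k,i}\delta_{k,i}^2+\sum_i\|\mu_i-(q_{r,i})_X\|^2=O_P(\sqrt n).\tag{14}$$
Thus $\sum_{k,i}\delta_{k,i}=O_P(n^{3/4})$ and $\kappa_r=1-o_P(1)$ on $\mathcal G$.

Identity (13) and the bound on $\rho$ also give $L=nE(R)+O_P(\sqrt n)$ on $\mathcal G$. By (12) and Lemma 4(a), we have $n^{-1}\sum_iG_r(q_{r,i})=E(R)+o_P(1)$ there.

For any bounded function $p_i(x,y)$ determined by $(S_i,M^{k-1})$,
$$\langle p_i,q_{k,i}-q_{k-1,i}\rangle=\big[p_i(X_i,Y_i)-\langle p_i,q_{k-1,i}\rangle\big]-\big[p_i(X_i,Y_i)-\langle p_i,q_{k,i}\rangle\big].\tag{15}$$
This is a difference of two centered local arrays, so its average over $i$ is $o_P(1)$.

Now consider the empirical law of the $n$ paths. The hypotheses of Lemma 3(b) say that countably many continuous functionals of a law vanish. We have just shown that each of them, at the empirical law, is $o_P(1)$ on $\mathcal G$. The set of laws on paths is compact, so
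$$\operatorname{dist}(\Gamma_r,[V_-,V_+])=o_P(1)\quad\text{on }\mathcal G.\tag{16}$$

*Step 4: comparison with Brownian motion.* Let $C_1$ be a deterministic bound on $\Gamma_r$. The following lemma holds for every sequence of codes and is proved in Appendix C.

**Lemma 5 (Brownian comparison).** *Let $u(z,v)\ge0$ be smooth and compactly supported. Suppose that $u_v+\frac12u_{zz}\le\eta'$ on $\mathbb R\times[0,C_1]$, where $\eta'\ge0$. Then*
$$\mathbb E[\kappa_r\,u(Z_r,\Gamma_r)]\le u(0,0)+C\eta'+o(1).$$

Fix $0<\eta<V_-/3$. Let $u_0(z,v)$ be the probability that the process $(z+\mathsf B_s,\,v+s)_{s\ge0}$ visits $[a-2\eta,\infty)\times[V_--2\eta,V_++2\eta]$. By the Markov property, $\mathbb E\,u_0(z+\mathsf B_s,v+s)\le u_0(z,v)$.

Convolve $u_0$ with a smooth probability density supported on $[-\eta,\eta]^2$. The result has bounded derivatives and satisfies $u_v+\frac12u_{zz}\le0$. It equals one on $[a-\eta,\infty)\times[V_--\eta,V_++\eta]$. Cut it off smoothly outside $[0,C_1]$ in $v$, and at a scale $N$ in $z$. Lemma 5 then applies with $\eta'=O(1/N)$.

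Use (14), (16), the estimate on $\kappa_r$ and the tightness of $Z_r$. Letting $n\to\infty$ and then $N\to\infty$, we find
$$1-\epsilon\le\Pr\Big\{\max_{V_--3\eta\le v\le V_++3\eta}\mathsf B_v\ge a-3\eta\Big\}.$$
Letting $\eta\to0$ proves (10), and with it Theorem 1. ∎

## 4. Testing Against Independence with a Single Message

For $r=1$, the gap in (4) can be closed. By (7) and Lemma 3(a), every optimal protocol has $J=\gamma_0(X)+f_1$ with $\mathbb E[f_1|X,U]=0$. Hence $V_0=\operatorname{Var}\mathbb E[J|X]$ is the same for all of them.

Put $\tau_\pm=\sqrt{V_\pm-V_0}$. These numbers are positive. Indeed, $f_1$ is $\ln(P(Y|U)/P(Y))$ centered given $(X,U)$, while $I(U;Y)>0$ and $P>0$.

**Theorem 2 (Second-order term with one message).** *Let $r=1$ in Theorem 1. For every $0<\epsilon<1$, the sequence $a_n(\epsilon)$ converges to the unique solution $a$ of*
$$\mathbb E\Big[\max_\pm\Phi\Big(\frac{\sqrt{V_0}\,\mathsf B_1-a}{\tau_\pm}\Big)\Big]=1-\epsilon.\tag{17}$$

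*Proof.* The left side of (17) is continuous in $a$ and decreases strictly from one to zero. It is therefore enough to show that it is the best limiting acceptance probability under $H_0$ at each fixed $a$.

*Feasibility.* Build the two tests of Section 3.1, with threshold $a$, from optimal protocols of variances $V_-$ and $V_+$. Node $A$ computes $Z_0=n^{-1/2}\sum_if_0(X_i)$. It uses the first test if $Z_0\ge a$ and the second otherwise, and announces its choice with one bit. The bound on $\beta_n$ at most doubles.

For each test, $Z_0$ and $(L-nE(R))/\sqrt n-Z_0$ tend jointly to independent centered normal variables, with variances $V_0$ and $\tau_\pm^2$. The acceptance probability thus tends to the left side of (17). The randomness is removed as before.

*Strong unfeasibility.* For $r=1$, $\sigma_1$ is a continuous function $\sigma(\cdot)$ of the $X$-marginal of $q_1$. The quantity $\tau^2=n^{-1}\sum_i\sigma(\mu_i)$ depends on $X^n$ only. By (14), $\Gamma_1-V_0=\tau^2+o_P(1)$ on $\mathcal G$.

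Given $X^n$, (11) shows that $Z_1-Z_0$ is a martingale in reverse order, with steps $O(n^{-1/2})$. By Lemma 4(a), its predictable variation is $\Gamma_1-V_0+o_P(1)$. Stop it when this variation reaches $\tau^2$. If that never happens, extend it by independent steps $\pm n^{-1/2}$ until it does.

The resulting variable differs from $Z_1-Z_0$ by $o_P(1)$ on $\mathcal G$. By the martingale central limit theorem [5], its conditional law approaches $\mathcal N(0,\tau^2)$, uniformly in $X^n$. On $\mathcal G$, we have $Z_1\ge a-o_P(1)$, and $\tau$ is within $o_P(1)$ of $[\tau_-,\tau_+]$ by (16). Since $\Phi((z-a)/\tau)$ is monotone in $\tau$,
$$\Pr(\mathcal G)\le\mathbb E\max_\pm\Phi\big((Z_0-a)/\tau_\pm\big)+o(1).$$
The central limit theorem for $Z_0$ completes the proof. ∎

## Appendix A: Technical Definitions and Lemmas

For $q\in\mathcal Q$, let $\Pi_X$ and $\Pi_Y$ denote conditional expectation given $X$ and given $Y$.

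**Lemma 6 (Alternating projections).** *The following hold uniformly in $q\in\mathcal Q$.*

*(a) If $\langle g,q\rangle=0$, then $g=g'+g''$ with $\Pi_Yg'=\Pi_Xg''=0$ and $\langle g'^2+g''^2,q\rangle\le C\langle g^2,q\rangle$. If $g$ depends on one letter only, then $\Pi_Y(g'^2)$ and $\Pi_X(g''^2)$ are at most $C\langle g^2,q\rangle$ pointwise.*

*(b) For every $\gamma$ there is an additive $\hat\gamma$ with $\Pi_X\hat\gamma=\Pi_X\gamma$, $\Pi_Y\hat\gamma=\Pi_Y\gamma$ and $\max|\hat\gamma|\le C\max|\gamma|$.*

*Proof.* By (2), each projection contracts centered functions of the other letter by the factor $1-\theta$. This holds both in $L^2(q)$ and in the maximum norm.

For (a), let $h=\sum_{l\ge0}(\Pi_X\Pi_Y)^lg$, and take $g'=h-\Pi_Yh$ and $g''=\Pi_Yh-\Pi_X\Pi_Yh$. If $g$ depends on $x$ only, so does $h$, and the pointwise bounds follow from (2). The other case is symmetric.

For (b), we may assume that $\gamma$ is centered. Take $\hat\gamma=h+\Pi_Y(\gamma-h)$, where $h=\sum_{l\ge0}(\Pi_X\Pi_Y)^l\,\Pi_X(\gamma-\Pi_Y\gamma)$. ∎

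*Proof of Lemma 4.* (a) Split $\psi_i=\psi_i'+\psi_i''$ by Lemma 6(a), with $q=q_{k,i}$. By (11), the $\psi_i'$ are martingale differences for the filtration generated by $(Y^n,X^i,M^k)$. The $\psi_i''$ are martingale differences, in reverse order, for the one generated by $(X^n,Y_i^n,M^k)$. The bound follows.

(b) Let $t_i=\ln(w_i(X_i)/p_i(X_i))$, $\tilde t_i=\max(t_i,-2)$ and $v_i=\mathbb E[\tilde t_i^{\,2}|S_i,M^k]$. We have $e^{t}-1-\tilde t\ge\tilde t^{\,2}/4$ for all $t$, and $\mathbb E[e^{t_i}|S_i,M^k]\le1$. Hence $\mathbb E[\tilde t_i|S_i,M^k]\le-v_i/4$.

As in (a), the centered part of $\sum_i\tilde t_i$ is a sum of two martingales. By the pointwise bounds of Lemma 6(a), each has predictable variation at most $C\sum_iv_i$. The Dubins–Savage inequality [3] states that a square-integrable martingale $N$ started at zero satisfies
$$\Pr\{N_n\ge c+c'\langle N\rangle_n\}\le1/(1+cc')\qquad(c,c'>0),$$
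where $\langle N\rangle$ is its predictable variation. Taking $c'=1/(16C)$ gives $\sum_it_i\le O_P(1)-\frac18\sum_iv_i$.

Finally, since $w_i$ has mass at most one,
$$\|w_i-p_i\|\le2\,\mathbb E[(1-e^{t_i})_+|S_i,M^k]\le2\sqrt{v_i}.\qquad∎$$

**Definition 3 (Slow arrays).** Divide $\{1,\dots,n\}$ into $N$ intervals of nearly equal length, and let $[i]$ be the first index of the interval containing $i$. A uniformly bounded array $(\Theta_i)$ of arbitrary random variables is *slow* if
$$\lim_{N\to\infty}\limsup_{n\to\infty}\frac1n\sum_i\mathbb E|\Theta_i-\Theta_{[i]}|=0.$$

Bounded arrays that are constant or monotone in $i$ are slow. So are bounded Lipschitz functions of partial sums $n^{-1}\sum_{l\le i}$ of bounded terms. By Lemma 4(a), the same holds for partial sums $n^{-1/2}\sum_{l\le i}$ of bounded centered local arrays. These sums may be shifted by any random variable that does not depend on $i$. Products and Lipschitz functions of slow arrays are slow.

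**Lemma 7 (Averaging).** *If $(\Theta_i)$ is slow and $(\psi_i)$ is bounded, $k$-local and centered, then $n^{-1}\sum_i\mathbb E[\Theta_i\psi_i]\to0$.*

*Proof.* Replace $\Theta_i$ by $\Theta_{[i]}$. By Lemma 4(a), each interval then contributes $O(\sqrt{n/N})$ to the sum. Let $n\to\infty$ and then $N\to\infty$. ∎

## Appendix B: The Single-Letter Lemmas

*Proof of Lemma 1.* On the $A$-line through $q$, we have $\langle\varphi_{q'}-\varphi_q,q'\rangle=\mathcal D(q'_Y\|q_Y)\ge0$. The $B$-line is symmetric. So $\varphi_q$ is an $r$-tangent.

Suppose that $k$-tangents bounded by $c$ exist at every point, and say that $A$ sends message $k$. Take a finite splitting of $q$ that attains $G_{k-1}(q)$, with weights $p_m>0$ and points $q_m$. Let $\gamma_m$ be such a tangent at $q_m$. For a channel $W(m|x)$, put
$$\gamma^W(x,y)=\sum_mW(m|x)\Big[\gamma_m(x,y)-\lambda\ln\frac{W(m|x)}{p_m}\Big].$$
Let $q'\in\mathcal Q$ be such that, for each $m$, its posterior given $m$ lies on a line through $q_m$. Then $\langle\gamma^W,q'\rangle\le G_{k-1}(q')$, because using $(p_m)$ in place of the true output law can only increase the rate term. This applies to every $W$ when $q'$ is on the $A$-line through $q$.

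At $q'=q$, the channel of the optimal splitting gives equality. On the support of $q_X$, the unique maximizer of $\langle\gamma^W,q\rangle$ is
$$W^*(m|x)\propto p_m\exp\big(\Pi_X\gamma_m(x)/\lambda\big).$$
The two channels therefore agree there. Consequently, for $W=W^*$, the condition on posteriors also holds when $q'$ is on the $B$-line through $q$. Thus $\gamma^{W^*}$ is a $(k-1)$-tangent at $q$, and it is bounded by $3c$. Lemma 6(b) makes it additive without changing its integrals on either line.

For (5), we may assume $q'\ll q$. For small $t>0$, write $q=tq'+(1-t)q''$ with $q''$ on the same line. Use the concavity of $G_{k-1}+\lambda H$, the inequality $G_{k-1}\ge G_k$, and the tangency of $\gamma$. They give
$$\langle\gamma,q\rangle\ge t\big[G_k(q')-\lambda\mathcal D(q'\|q)\big]+(1-t)\big[\langle\gamma,q''\rangle-\lambda\mathcal D(q''\|q)\big].$$
Here $\mathcal D(q''\|q)=O(t^2)$. Subtract $(1-t)\langle\gamma,q''\rangle$, divide by $t$, and let $t\to0$. ∎

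*Proof of Lemma 2.* The data $(\xi_0,\dots,\xi_{k-1},\pi,h)$ range over a compact set. On it, the left side and the expression multiplying $C_\eta$ are continuous. It is therefore enough to show that the first vanishes when the second does.

We may thus assume that $\pi$ is a probability, that $\delta_{k-1}=\delta_k=0$, and that $q_k$ has mean $q:=q_{k-1}$. Say that $B$ sends message $k$. Functions $h$ of $y$ alone contribute zero, by the definition of $f_k$.

Write $q_k=q\ell$, where $\ell(y)=e^{d_k(y)/\lambda}$. Then $\int\ell\,d\pi=1$ on the support of $q_Y$. Put
$$g(x)=\int\sum_yq(y|x)\,\ell(y)f_k(x,y)\,d\pi.$$
We know that $\langle g,q\rangle=0$, and we must show that $g=0$ on the support of $q_X$.

Let $q'$ lie on the $A$-line through $q$. The measures $q'\ell$ split $q'$ along its $B$-line. After normalization, each of them lies on the $A$-line through the corresponding $q_k$. As in the proof of Lemma 1, using $\pi$ as the reference output law,
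$$G_{k-1}(q')\ge\int\langle\gamma_k-\lambda\ln\ell,\;q'\ell\rangle\,d\pi=\langle\gamma_{k-1},q'\rangle+\langle g,q'\rangle.$$
On the other hand, (5) for message $k-1$ and $\delta_{k-1}=0$ give
$$G_{k-1}(q')\le\langle\gamma_{k-2},q'\rangle+\lambda\mathcal D(q'\|q_{k-2})=\langle\gamma_{k-1},q'\rangle+\lambda\mathcal D(q'_X\|q_X).$$
Hence $\langle g,q'\rangle\le\lambda\mathcal D(q'_X\|q_X)$ for all $q'_X$, that is, $\langle e^{g/\lambda},q\rangle\le1$. Since $\langle g,q\rangle=0$, strict convexity forces $g=0$ on the support. ∎

*Proof of Lemma 3.* (a) Taking expectations in (7) gives $\sum_k\mathbb E\,\mathcal D(q_k^{[k]}\|w_k)=0$. By (6), every $\delta_k$ vanishes. So $q_k=q_{k-1}e^{d_k/\lambda}$, which is strictly positive by induction.

Consider the last message that moves the posterior. It produces two distinct final posteriors $q',q''$ on one line, say an $A$-line. Then
$$j_{q'}-j_{q''}=\ln\frac{q'(y)}{q''(y)}-\lambda\ln\frac{q'(x)}{q''(x)}$$
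is not identically zero. Hence $J$ is not constant.

(b) Again all $q_k$ are positive. Given the path, draw $(X,Y)$ from $q_r$. By (7), $j_{q_r}(X,Y)=\Lambda+\sum_kf_k$. Its mean is $\Lambda$ and the gain is $E(R)$, so the rate is $R$.

For $k\ge2$, Lemma 2 shows that $f_k$ is orthogonal to the additive fI'm restarting from the last sentence, which was cut off.

For $k\ge2$, L_emma 2 shows that $f_k$ is orthogonal to the additive function $\sum_{l<k}f_l$. For $k=1$ this holds because $f_0$ depends on $x$ only. The variance of $j_{q_r}(X,Y)$ is therefore $\sum_k\mathbb E\sigma_k$. By Section 2.3, some finitely valued protocol has the same rate, gain and variance. ∎

## Appendix C: The Brownian Comparison

*Proof of Lemma 5.* The central limit theorem and Itô's formula give $\math b E\,u(Z_0,\Gamma_0)\le u(0,0)+C\eta'+o(1)$, where the expectation is under $H_0$. It remains to prove, for each $k\ge1$,
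$$\mathbb E[\kappa_ku(Z_k,\Gamma_k)]\le\mathbb E[\kappa_{k-1}u(Z_{k-1},\Gamma_{k-1})]+\eta'+o(1).\tag{18}$$
We write the proof for a message of $B$. For a message of $A$, exchange $X$ and $Y$ and reverse the order of the samples.

Let $\mathcal F_i$ be generated by $(Y^n,X^i,M^k)$. By (11), the $f_{k,i}$ are martingale differences for this filtration. Put
$$\mathbf z_i=(Z_{k-1},\Gamma_{k-1})+\sum_{l\le i}\Big(\frac{f_{k,l}}{\sqrt n},\frac{\sigma_{k,l}}n\Big),\qquad c_i=\exp\Big(-n^{-7/8}\sum_{l\le i}\delta_{k,l}\Big).$$
Since $c_i\le c_{i-1}$ and $u\ge0$, Taylor's formula gives
$$c_iu(\mathbf z_i)-c_{i-1}u(\mathbf z_{i-1})\le c_i\Big[\frac{u_zf_{k,i}}{\sqrt n}+\frac{u_v\sigma_{k,i}+\frac12u_{zz}f_{k,i}^2}{n}\Big]+O(n^{-3/2}),$$
with derivatives taken at $\mathbf z_{i-1}$.

Multiply by $\kappa_{k-1}$, sum over $i$ and take expectations. The array $\kappa_{k-1}c_iu_{zz}(\mathbf z_{i-1})$ is slow, so Lemma 7 lets us replace $f_{k,i}^2$ by $\sigma_{k,i}$. The second-order terms then contribute at most $C_1\eta'+o(1)$. Thus (18), with $C_1\eta'$ in place of $\eta'$, which is all that Lemma 5 requires, reduces to
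$$\frac1{\sqrt n}\sum_i\mathbb E\big[\kappa_{k-1}c_iu_z(\mathbf z_{i-1})f_{k,i}\big]\to0.\tag{19}$$

For $k=1$, the point $\mathbf z_0$ is a function of the sender's samples, so every term vanishes. For $k\ge2$, both $\mathbf z_0$ and $\kappa_{k-1}$ depend on the receiver's later samples, and more work is needed.

*Fourier reduction.* Write $u_z$ as a Fourier integral, with $\iota=\sqrt{-1}$. Its transform decays rapidly. It therefore suffices to replace $u_z(\mathbf z)$ by $e^{\iota s\cdot\mathbf z}$ in (19), and to show that the resulting quantity $\mathcal I_n(s)$ is at most $C(1+|s|^2)$ in modulus and tends to zero for each $s=(s_1,s_2)$.

Let $g_i=\sum_{l<k}f_{l,i}$. We can factor
$$\kappa_{k-1}e^{\iota s\cdot\mathbf z_0}=\prod_i\zeta_i,\qquad \zeta_i=\zeta_i^\circ\,e^{\iota s_1g_i/\sqrt n}.$$
Here $\zeta_i^\circ$ is determined by $(S_i,M^{k-1})$, $|\zeta_i|\le1$, and $|\zeta_i-1|\le C(1+|s|)/\sqrt n$. Define
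$$\Theta_i=c_i\,e^{\iota s\cdot(\mathbf z_{i-1}-\mathbf z_0)}\,\zeta_i^\circ\prod_{l<i}\zeta_l,\qquad F_i=\mathbb E\Big[\prod_{l>i}\zeta_l\,\Big|\,\mathcal F_i\Big].$$
The array $\Theta_i$ is slow and $\mathcal F_{i-1}$-measurable, and
$$\mathcal I_n(s)=\frac1{\sqrt n}\sum_i\mathbb E\big[\Theta_i\,e^{\iota s_1g_i/\sqrt n}F_i\,f_{k,i}\big].\tag{20}$$

*Influence of one sample on the future.* Given $\mathcal F_i$, the law of $X_{i+1}^n$ is proportional to $\mathsf a(X^i,x_{i+1}^n)\prod_{l>i}P(x_l|Y_l)$. The message $M_k$ does not change the factor $\mathsf a$. Hence $F_i$ is a function of $(X_i,S_i,M^{k-1})$ alone.

Since $F_{i-1}=\mathbb E[\zeta_iF_i|\mathcal F_{i-1}]$,
$$\sum_i\mathbb E\operatorname{Var}(\zeta_iF_i|\mathcal F_{i-1})\le\sum_i\big(\mathbb E|F_i|^2-\mathbb E|F_{i-1}|^2\big)\le1.$$
Let $\bar F_i=\mathbb E[F_i|S_i,M^{k-1}]$. By (2) and (11), the variance of $F_i$ given $(S_i,M^{k-1})$ is at most $\theta^{-1}$ times its variance given $\mathcal F_{i-1}$. Together with the bound on $|\zeta_i-1|$, this gives
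$$\sum_i\mathbb E|F_i-\bar F_i|^2\le C(1+|s|^2).\tag{21}$$

Now expand the exponential in (20). The term with $\bar F_i$ alone vanishes by the martingale property. By (21), what remains is
$$\mathcal I_n(s)=\frac1n\sum_i\mathbb E[\Theta_ih_if_{k,i}]+O\Big(\frac{1+|s|^2}{\sqrt n}\Big),\qquad h_i=\sqrt n\,(F_i-\bar F_i)+\iota s_1\bar F_ig_i.$$
This proves the required bound on $|\mathcal I_n(s)|$. Moreover, $h_i$ is additive in $(X_i,Y_i)$, with coefficients determined by $(S_i,M^{k-1})$.

*Use of orthogonality.* Fix $s$. By (21), truncating $\sqrt n(F_i-\bar F_i)$ at modulus $N$ changes the last sum by $O(1/N)$, and it preserves additivity. By linearity, we may therefore suppose that $h_i$ is real with $|h_i|\le1$. We may also replace $\Theta_i$ by the positive or negative part of its real or imaginary part. The new array is still slow, and
$$0\le\Theta_i\le\exp\Big(-n^{-7/8}\sum_{l\le i}(\delta_{k-1,l}+\delta_{k,l})\Big).\tag{22}$$

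Lemma 7 lets us replace $h_if_{k,i}$ by $\langle h_if_{k,i},q_{k,i}\rangle$. Apply Lemma 2 conditionally on $(S_i,M^{k-1})$, with
$$\pi(\cdot)=\mathbb E\big[\Theta_i\mathbf 1\{\xi_{k,i}\in\cdot\}\,\big|\,S_i,M^{k-1}\big].$$
The modulus of the sum is then at most $\eta+C_\eta(e_n+e_n')+o(1)$, where
$$e_n=\frac1n\sum_i\mathbb E\big[\Theta_i(\delta_{k-1,i}+\delta_{k,i})\big],\qquad e_n'=\frac1n\sum_i\mathbb E\big\|\mathbb E[\Theta_i(q_{k,i}-q_{k-1,i})\,|\,S_i,M^{k-1}]\big\|.$$

For nonnegative numbers $x_i$, one has $\sum_ix_i\exp(-\sum_{l\le i}x_l)\le1$. Hence (22) gives $e_n\le n^{-1/8}$.

Finally, there are sign vectors $p_i$, determined by $(S_i,M^{k-1})$, such that
$$e_n'=\frac1n\sum_i\mathbb E\big[\Theta_i\langle p_i,q_{k,i}-q_{k-1,i}\rangle\big].$$
This tends to zero by (15) and Lemma 7. Since $\eta$ is arbitrary, (19) follows. ∎
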